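# A Necessary and Sufficient Constraint Qualification for Convergent Distributed Optimization Over Time-Varying Unbalanced Topologies

Claude

*Autonomous unpublished manuscript*

**Abstract—** This paper determines the classes of nonidentical local convex constraints on which some algorithm converges to an optimal solution for every smooth convex objective. The objective may involve additional box-constrained variables. When the data can be evaluated to any positive tolerance, such an algorithm exists if and only if the distance to the feasible set is a piecewise continuous function of the point and the constraint data. The class of constraints is arbitrary, and necessity covers centralized randomized methods that succeed with probability above $1/2$. Whenever any such method exists, a projected push-pull iteration with a suitable step-size rule converges over time-varying unbalanced directed topologies. With exact or inexact data, convergent iterates are attainable precisely when a convergence rate for the objective values is attainable. As applications, convergence is obtained on classes with no common error bound, and a Denjoy–Carleman smoothness class is shown to need no further qualification exactly when it is quasianalytic.

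**Index Terms—** Constraint qualification, convergence of iterates, distributed convex optimization, nonidentical local constraints, time-varying unbalanced directed topologies.

## I. Introduction

Distributed optimization arises in estimation, learning, and dispatch problems in which every agent of a network owns a cost and some constraints. A basic requirement is that all agents converge to one optimal solution. When the local constraints are nonidentical, guarantees of this kind rest on a constraint qualification, that is, an assumption on how the constraints intersect.

Nedić, Ozdaglar, and Parrilo [1] assumed a common interior point. The works [2], [3] used a linear error bound, under which the distance to the feasible set is at most a constant times the largest local violation. Liu, Yu, Wen, and Zheng [4] combined push-pull tracking [5], [6] with Polyak's feasibility step [7]. They thereby handled local sets and local inequalities over time-varying unbalanced graphs. Their analysis also uses a linear error bound, which [4, Proposition 1] attributes to compactness. Two externally tangent discs violate that bound, so it has to be read as a hypothesis.

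The same issue appears in centralized hierarchical optimization. Without an error bound, the methods of [8]–[10] are known to approach the solution set. Convergence to a point is proved under Hölder growth or a summability condition [11], [12]. In the negative direction, [13] shows that zero-respecting methods cannot approximate the optimal value within a prescribed number of steps. Table I compares the convergence results.

**Table I. Guarantees and hypotheses on the constraints**

| References | Hypothesis | Time-varying unbalanced graphs | Convergence to a point | Hypothesis necessary |
|---|---|---|---|---|
| [1] | Interior point | × | ✓ | × |
| [2], [3] | Linear error bound | × | ✓ | × |
| [4] | Linear error bound | ✓ | ✓ | × |
| [8]–[10] | None | × | × | n/a |
| [11], [12] | Growth or summability | × | ✓ | × |
| This work | Piecewise stability | ✓ | ✓ | ✓ (inexact data) |

Each of these hypotheses is sufficient for a particular method. They leave open the question behind [4]: how general can the local constraints be? For the validity of the Karush–Kuhn–Tucker conditions, the analogous question was answered by Gould and Tolle [14]. This paper answers it for the existence of a convergent algorithm.

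The contributions are as follows. First, with inexact data, an arbitrary class of constraints admits a convergent algorithm if and only if it has a geometric property that we call piecewise stability. Second, the iteration of [4], with a suitable step-size rule, works on every class on which any algorithm works. Third, the two kinds of guarantee sought in [4], convergence of the iterates and a rate for the objective values, are available on exactly the same classes. Finally, the criterion is evaluated on concrete classes, including some that no error bound covers.

The main new step is the converse. From any convergent algorithm we extract upper bounds on the optimal value, by running it on auxiliary convex objectives. The argument adapts the locking sequences of inductive inference [15]. Piecewise continuity is the notion studied by Jayne and Rogers [16], and its link with computation by finitely many revisions is known [17].

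Section II collects preliminaries. Section III states the problem, the algorithm, and the main theorems, which are proved in Section IV. Section V treats examples and Section VI concludes. The intermediate lemmas are proved in the Appendix.

## II. Preliminaries

### A. Notations

The Euclidean norm is $\|\cdot\|$, the $i$-th entry of $x$ is $x^i$, and $a^+=\max\{a,0\}$. The projection onto a closed convex set $X$ is $P_X$. The cube $[-1,1]^n$ is denoted by $Q$, with the dimension read from the context.

Let $1\le M_0\le M_1\le\cdots$ be such that $(M_k/k!)$ is log-convex. The Denjoy–Carleman class $C^M$ consists of the smooth functions whose partial derivatives of each order $k$ are bounded by $K^{k+1}M_k$ on every bounded set. Here $K$ depends on the function and the set.

### B. Graph Theory

The agents $1,\dots,N$ communicate over directed graphs $\mathcal G(t)$ with self-loops. The in-neighbors and out-neighbors of $i$ form the sets $\mathcal N_i^{in}(t)$ and $\mathcal N_i^{out}(t)$. For $j\in\mathcal N_i^{in}(t)$, put
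$$A_{ij}(t)=1/|\mathcal N_i^{in}(t)|,\qquad B_{ij}(t)=1/|\mathcal N_j^{out}(t)|,$$
and let all other entries be zero. Write $A(t,s)=A(t-1)\cdots A(s)$ with $A(s,s)=I$, and define $B(t,s)$ likewise.

Throughout, the graph sequence is uniformly jointly strongly connected: for some $H$, the union of any $H$ consecutive graphs is strongly connected. The agents need not know $H$.

### C. Useful Lemmas

**Lemma 1** ([18], [19]; see [4, Lemmas 4 and 5]). There are $C,\theta>0$, $\lambda\in(0,1)$, and stochastic vectors $\pi(t),\mu(t)$ such that $\pi^i(t)\ge\theta$, $\pi^T(t)=\pi^T(t+1)A(t)$, and, for $t\ge s$,
$$|A(t,s)_{ij}-\pi^j(s)|\le C\lambda^{t-s},\qquad |B(t,s)_{ij}-\mu^i(t)|\le C\lambda^{t-s}.$$

**Lemma 2** ([20, Theorems 10.8 and 25.7]). If differentiable convex functions on $\mathbb R^n$ converge on a dense set to a differentiable convex function, then they and their gradients converge locally uniformly.

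The next lemma is used only in Section V.

**Lemma 3.**

(a) If $\sum_k M_k/M_{k+1}<\infty$, then $C^M$ contains a nonzero, nonnegative, compactly supported function on $\mathbb R$ [21, Theorem 1.3.5].

(b) If $\sum_k M_k/M_{k+1}=\infty$, then the restrictions of $C^M$ functions to $Q$ are definable in a polynomially bounded o-minimal structure [22]. The semialgebraic sets also form such a structure.

(c) Let $\phi_1,\phi_2:Q\to[0,\infty)$ be continuous and definable in such a structure. If $\phi_1$ vanishes wherever $\phi_2$ does, then $\phi_1\le R\phi_2^\gamma$ for some $R,\gamma>0$ [23, 4.14].

## III. Main Results

### A. Problem Formulation

Consider
$$\min\ f(x)=\sum_{i=1}^N f_i(x)\quad\text{s.t.}\quad g_i(x)\le0,\ \ x\in X_i,\ \ i=1,\dots,N,\tag{1}$$
with feasible set $X_0$ and optimal value $f^*$.

**Assumption 1.** Each $X_i\subseteq Q$ is closed and convex, each $g_i:\mathbb R^n\to\mathbb R$ is convex and differentiable, and $X_0\ne\emptyset$.

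**Assumption 2.** Each $f_i:\mathbb R^n\to\mathbb R$ is convex and has a locally Lipschitz gradient.

The cube normalizes a known bound on the local sets. A tuple $S=(X_i,g_i)_{i=1}^N$ satisfying Assumption 1 is called a *system*. Define
$$D(S,p)=\operatorname{dist}(p,X_0),\qquad r(x)=\max_i\max\{\operatorname{dist}(x,X_i),\,g_i^+(x)\},$$
$$\omega(\delta)=f^*-\min\{f(x):x\in Q,\ r(x)\le\delta\},\qquad\delta\ge0.$$
The function $\omega$ is bounded, concave, and nondecreasing. By compactness, $\omega(\delta)\to\omega(0)=0$ as $\delta\to0$.

Systems are said to converge when the maps $P_{X_i}$ and $g_i$ converge pointwise. Problems converge when, in addition, the $f_i$ do. By Lemma 2 and the nonexpansiveness of projections, convergence at rational points suffices. It then holds locally uniformly and extends to the gradients. Hence this convergence is metrizable, limits of feasible points are feasible, and $D$ is lower semicontinuous.

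A constraint qualification is identified with the class $\mathcal C$ of systems on $\mathbb R^n$ that satisfy it. No restriction is placed on $\mathcal C$.

A qualification should remain usable when the objective has further variables that the constraints do not couple. For $m\ge0$, let $S^{[m]}$ be the system on $\mathbb R^{n+m}$ with sets $X_i\times[-1,1]^m$ and with the $g_i$ independent of the $m$ new *free variables*. Let $\mathcal P(\mathcal C)$ consist of all problems with system $S^{[m]}$, where $S\in\mathcal C$ and $m\ge0$, and with any objectives satisfying Assumption 2. When a single problem is discussed, $n$ denotes its full dimension.

**Definition 1.** A *query* is a pair $(x,\eta)$. A valid reply lists
$$f_i(x),\quad\nabla f_i(x),\quad g_i(x),\quad\nabla g_i(x),\quad P_{X_i}(x),\qquad i=1,\dots,N,$$
each with error at most $\eta$. The *inexact model* requires $\eta>0$, and the *exact model* also permits $\eta=0$. An *oracle* is any map from queries to valid replies.

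An *algorithm* is any rule that selects its next action from the dimension and the past actions and their results. An action is a query, an output, or, for a randomized algorithm, a fair coin toss.

Algorithms may thus be centralized, tailored to $\mathcal C$, and unlimited in memory and computation.

### B. Algorithm Development

We use the iteration of [4], with agent-dependent step-sizes and a safeguard for inexact replies. Fix $\beta\in(0,2)$. The tolerance in round $t$ is $\eta(t)=2^{-t}$ in the inexact model and $\eta(t)=0$ in the exact model. The updates are
$$\begin{aligned}
v_i(t)&=\sum_jA_{ij}(t)x_j(t)-y_i(t),\\
x_i(t+1)&=\tilde P_{X_i}\big(v_i(t)-\beta k_i(t)\big),\\
y_i(t+1)&=\sum_jB_{ij}(t)y_j(t)+\alpha_i(t+1)h_i(t+1)-\alpha_i(t)h_i(t),
\end{aligned}\tag{2}$$
with $x_i(0)\in Q$ and $y_i(0)=\alpha_i(0)h_i(0)$. Here $h_i(t)$ is the reply for $\nabla f_i(x_i(t))$, and $\tilde P_{X_i}$ is the reply for the projection, clipped to $Q$.

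Let $\tilde g_i$ and $d_i$ be the replies for $g_i(v_i(t))$ and $\nabla g_i(v_i(t))$, and put
$$\hat g_i=\tilde g_i-\eta(t)\big(1+\sqrt n+\|v_i(t)\|\big).$$
Set $k_i(t)=\hat g_id_i/\|d_i\|^2$ if $\hat g_i>0$, and $k_i(t)=0$ otherwise. Convexity gives
$$d_i^T(v_i(t)-x)\ge\hat g_i\qquad\text{for all }x\in X_0,\tag{3}$$
so $d_i\ne0$ whenever $\hat g_i>0$. With exact replies and equal step-sizes, (2) is the algorithm of [4].

The step-sizes are governed by a *schedule*, meaning a deterministic algorithm that outputs integers $0<\nu_1<\nu_2<\cdots$. Agent 1 executes it. Any queries it makes are relayed through the network, which takes finitely many rounds each. Starting from $\alpha_i(0)=1$, the rule is as follows.

1. In phase $k$, agent 1 halves $\alpha_1$ in every round until it knows $\nu_k$ and $\alpha_1\le4^{-\nu_k}$.
2. It holds this value for $1/\alpha_1$ further rounds and then starts phase $k+1$.
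3. Every other agent sets $\alpha_i(t+1)=\min_{j\in\mathcal N_i^{in}(t)}\alpha_j(t)$.

### C. Main Theorems

**Theorem 1.** Let $\mathcal C$ be any class of systems, and fix either model. The following statements are equivalent, where each guarantee is required for every problem in $\mathcal P(\mathcal C)$ and every oracle for it.

(a) Some algorithm, possibly randomized, has outputs that converge to an optimal solution with probability greater than $1/2$.

(b) Some deterministic algorithm outputs numbers $U(\nu)\to f^*$ such that $U(\nu)\ge f^*$ for all sufficiently large $\nu$.

(c) For some fixed positive sequence $\varepsilon(t)\to0$, a deterministic algorithm has outputs satisfying
$$|f(x(t))-f^*|+r(x(t))=O(\varepsilon(t)).$$

(d) For some schedule, all states $x_i(t)$ of (2) converge to a common optimal solution, for all initial states and all uniformly jointly strongly connected graph sequences.

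The threshold in (b) and the constant in (c) may depend on the problem and the oracle.

**Definition 2.** The class $\mathcal C$ is *piecewise stable* if $\mathcal C\times\mathbb R^n$ is a countable union of relatively closed sets such that the restriction of $D$ to each of them is continuous.

This property involves no objective function, algorithm, or network.

**Theorem 2.** In the inexact model, statements (a)–(d) hold if and only if $\mathcal C$ is piecewise stable. In particular, piecewise stability also implies them in the exact model.

**Remark 1.** These theorems decide whether convergence is possible, and they do not bound its cost. In (c), $t$ counts outputs and not queries. For a general class, the schedule in (d) can be very slow, and it discloses local data to agent 1. For the error-bound classes of Section V, Case A, it needs no queries.

## IV. Proofs of Main Theorems

### A. Road Map for Proofs of Main Theorems

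1. Lower bounds converging to $f^*$ are always available (Lemma 4).
2. The iteration (2) converges once its step-sizes are adapted to $\omega$ (Lemma 5). Upper bounds on $f^*$ make this adaptation possible.
3. One free variable can encode whether $f^*$ lies in a given interval (Lemma 6). This lets us extract upper bounds from any convergent algorithm, which proves Theorem 1.
4. Piecewise continuity passes from $D$ to the optimal value (Lemma 7). Relating it to statement (b) proves Theorem 2.

### B. Preparatory Works

**Lemma 4.** For every problem and every $\nu\ge1$, finitely many inexact queries yield a number $L(\nu)$ and a point $\hat x(\nu)\in Q$ such that, with $\delta=2^{-\nu}$,
$$L(\nu)\le f^*-\omega(\delta),\qquad L(\nu)\le f(\hat x(\nu))\le L(\nu)+2\delta,\qquad r(\hat x(\nu))\le3\delta.$$
Moreover, $L(\nu)\to f^*$.

**Lemma 5.** Let the sequences $\alpha_i$ be positive and nonincreasing, and write $\alpha=\alpha_1$. Suppose that $\sum_t|\alpha_i(t)-\alpha(t)|<\infty$ for all $i$, and that
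$$\sum_t\alpha(t)=\infty,\qquad\sum_t\alpha^2(t)<\infty,\qquad\sum_t\alpha(t)\,\omega\big(\sqrt{\alpha(t)}\big)<\infty.\tag{4}$$
Then all states of (2) converge to a common optimal solution. The step-sizes generated by a schedule satisfy these hypotheses whenever $\sum_k\omega(2^{-\nu_k})<\infty$.

The last condition in (4) is of the type introduced in [11]. The proof uses the weighted Lyapunov function of [3], [4].

A *mark* is a triple $(a,b,l)$ with rational $a<b\le a+1$ and an integer $l\ge1$. Its interval is $[a,b]$. A *pattern* $W$ is a finite or infinite sequence of marks whose intervals are disjoint, ordered from left to right, and contained in a bounded set.

Fix a smooth function $\chi$ equal to $1$ on $[-2,2]$ and to $0$ outside $[-3,3]$. With $\psi_{a,b}(s)=\big((s-a)^+(b-s)^+\big)^3$, define
$$\Phi_W(s,u)=e^s+\big((|u|-1)^+\big)^3+c_0\sum_{(a,b,l)\in W}e^{-|a|}\,\psi_{a,b}(s)\,(u-2^{-l})^2\chi(u).\tag{5}$$

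**Lemma 6.** For a sufficiently small absolute constant $c_0>0$, the following hold.

(a) $\Phi_W$ is $C^2$, convex on $\mathbb R^2$, and strictly increasing in $s$. Its derivatives of order at most two are bounded on bounded sets, uniformly in $W$.

(b) If $(a,b,l)\in W$ and $a<f^*<b$, then every minimizer of $\Phi_W(f(x),u)$ over $X_0\times[-1,1]$ has $u=2^{-l}$.

**Lemma 7.** Let $\mathcal C$ be piecewise stable. Then the problems in $\mathcal P(\mathcal C)$ of any fixed dimension form a union of relatively closed sets $\mathcal P_1,\mathcal P_2,\dots$ such that the restriction of $f^*$ to each is continuous.

### C. Proof of Theorem 1

**(b) implies (c) and (d).** Put $\nu_0=0$, and let $\nu_k$ be the least $\nu>\nu_{k-1}$ with $U(\nu)-L(\nu)\le2^{-k}$. It exists because both sequences tend to $f^*$. For large $k$ we have $U(\nu_k)\ge f^*$, and hence
$$\omega(2^{-\nu_k})\le f^*-L(\nu_k)\le2^{-k}.$$
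Lemma 5 gives (d). By Lemma 4, the outputs $\hat x(\nu_k)$ give (c) with $\varepsilon(k)=2^{-k}$.

**(c) implies (b).** Evaluate $f(x(\nu))$ with error at most $1/\nu$, and add $1/\nu+\sqrt{\varepsilon(\nu)}$.

**(d) implies (a).** Simulate (2) on the complete graph and output $x_1(t)$.

**(a) implies (b).** Let $\mathcal A$ be the algorithm in (a). Fix a problem $\Pi\in\mathcal P(\mathcal C)$ and an oracle for it.

*Step 1: Auxiliary problems.* For a pattern $W$, form $\Pi_W$ by adding a free variable $u$ to $\Pi$. Take $\Phi_W(f(x),u)$ as the first local objective and zero as the others. By Lemma 6(a), $\Pi_W\in\mathcal P(\mathcal C)$.

A query $((x,u),\eta)$ to $\Pi_W$ is answered as follows. First query $(x,1)$ to bound $|f(x)|$ and $\|\nabla f(x)\|$. Then query $(x,\eta')$ to obtain approximations $s$ of $f(x)$ and $h$ of $\nabla f(x)$. Report the value $\Phi_W(s,u)$ and the gradient
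$$\big(\partial_s\Phi_W(s,u)\,h,\ \partial_u\Phi_W(s,u)\big).$$
The constraint data are copied, appending $0$ to the gradients and $P_{[-1,1]}(u)$ to the projections.

By the uniform bounds in Lemma 6(a), we can choose $\eta'\le\eta$ so that this reply is valid, with $\eta'$ independent of $W$ and positive whenever $\eta$ is. This defines an oracle for $\Pi_W$, which is used in all runs below. Call $s$ the *level* of the query. The level does not depend on $W$, and adding marks whose intervals avoid the level leaves the reply unchanged.

*Step 2: Candidate upper bounds.* Let $J_l=(\tfrac34\,2^{-l},\tfrac54\,2^{-l})$. These intervals have pairwise disjoint closures.

A *key* is a tuple $\kappa=(W,a,l,T)$. Here $W$ is a finite pattern, $a$ is a rational to the right of all intervals of $W$, and $l,T$ are positive integers. There are countably many keys.

For a rational $b\in(a,a+1]$, run $\mathcal A$ on the problem whose pattern is $W$ followed by $(a,b,l)$. Let $u(t)$ be the last coordinate of the $t$-th output. We say that $\kappa$ *accepts $b$ within $\nu$ actions* if, for some $t\ge T$,
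$$\Pr\{\text{the $t$-th output is made within $\nu$ actions and }u(t)\in J_l\}>1/2.\tag{6}$$
This can be decided with finitely many queries to $\Pi$, by trying all outcomes of at most $\nu$ coins.

Fix an enumeration of the rationals. Let $U_\kappa(\nu)$ be the minimum of $a+1$ and of those $b$ among the first $\nu$ rationals that are accepted within $\nu$ actions. This sequence is nonincreasing, and we denote its limit by $U_\kappa$.

Suppose that $a<f^*<b\le a+1$. By (a) and Lemma 6(b), $u(t)\to2^{-l}$ with probability greater than $1/2$. Then $\Pr\{u(t)\in J_l\}>1/2$ for all large $t$, so $b$ is eventually accepted. Since also $U_\kappa\le a+1$, we obtain
$$a<f^*\quad\Longrightarrow\quad U_\kappa\le f^*.\tag{7}$$
Call a key *good* if $a<f^*$ and $U_\kappa=f^*$.

*Step 3: A good key exists.* Suppose not. By (7), every key with $a<f^*<a+1$ then accepts some $b<f^*$. Fix a sequence $l_1,l_2,\dots$ in which every positive integer occurs infinitely often. We construct finite patterns $W_k$ with all intervals to the left of $f^*$, starting from $W_0=\emptyset$ and $n_0=0$.

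Over all coin outcomes, only finitely many levels occur in the first $n_{k-1}$ actions of $\mathcal A$ on $\Pi_{W_{k-1}}$. Choose a rational $a_k\in(f^*-1,f^*)$ to the right of the intervals of $W_{k-1}$ and of every such level that is below $f^*$.

The key $(W_{k-1},a_k,l_k,k)$ accepts some $b_k<f^*$. Thus (6) holds for some output index $t_k\ge k$ and some number $n_k$ of actions. Let $W_k$ be $W_{k-1}$ followed by $(a_k,b_k,l_k)$.

Let $W_\infty$ be the resulting infinite pattern. The intervals added after $W_k$ lie in $[a_{k+1},f^*)$, so they avoid every level occurring in the first $n_k$ actions on $\Pi_{W_k}$. By Step 1, for every coin outcome the first $n_k$ actions on $\Pi_{W_\infty}$ and on $\Pi_{W_k}$ coincide. Therefore, on the single problem $\Pi_{W_\infty}$,
$$\Pr\{u(t_k)\in J_{l_k}\}>1/2\qquad\text{for every }k.$$
It follows that, for each $l$, the event that $u(t)\in J_l$ infinitely often has probability at least $1/2$.

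By (a), $u(t)$ converges on this problem with probability $1/2+\epsilon$ for some $\epsilon>0$. Hence, for every $l$, it converges to a point of the closure of $J_l$ with probability at least $\epsilon$. These infinitely many events are disjoint, which is a contradiction.

*Step 4: Selecting a good key.* Enumerate the keys. Call $\kappa$ *active* at stage $\nu$ if
$$a<L(\nu)\le U_\kappa(\nu).$$
Output $U(\nu)=U_\kappa(\nu)$ for the first active key among the first $\nu$ keys, and output $0$ if there is none. Each stage uses finitely many queries.

Since $L(\nu)\le f^*$ and $L(\nu)\to f^*$, there are three cases.

- A key with $a\ge f^*$ is never active.
- A key with $U_\kappa<f^*$ is eventually inactive.
- A good key is active at all sufficiently late stages.

By (7), these cases cover all keys. The selection therefore settles on the first good key. From then on, $U(\nu)$ decreases to $f^*$, which proves (b). ∎

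### D. Proof of Theorem 2

By Theorem 1, it suffices to compare piecewise stability with (b).

**Sufficiency.** Fix the dimension, take the sets $\mathcal P_l$ of Lemma 7, and let $\Pi$ be the true problem. At stage $\nu$, query the first $\nu$ rational points with tolerance $1/\nu$. Let $\mathcal B_\nu$ be the set of problems in $\mathcal P(\mathcal C)$ of this dimension for which all replies so far are valid. Then $\Pi\in\mathcal B_\nu$, the sets $\mathcal B_\nu$ are nested, and every sequence $\Pi_\nu\in\mathcal B_\nu$ converges to $\Pi$.

Let $l(\nu)$ be the least $l$ with $\mathcal P_l\cap\mathcal B_\nu\ne\emptyset$. Output
$$U(\nu)=\sup\{f^*(\Pi'):\Pi'\in\mathcal P_{l(\nu)}\cap\mathcal B_\nu\},$$
or $0$ if this supremum is infinite.

A closed set that omits $\Pi$ is eventually disjoint from $\mathcal B_\nu$. Thus $l(\nu)$ eventually equals the least $l$ with $\Pi\in\mathcal P_l$. Continuity of $f^*$ on this set gives $U(\nu)\to f^*(\Pi)$. Since $\Pi$ itself enters the supremum, $U(\nu)\ge f^*(\Pi)$ for large $\nu$.

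**Necessity.** Associate with $z=(S,p)\in\mathcal C\times\mathbb R^n$ the problem with $f_1(x)=\|x-p\|^2$ and all other $f_i=0$. Its optimal value is the lower semicontinuous function $F(z)=D(S,p)^2$. Apply the algorithm of (b) to these problems. We may assume that it stores its replies and never repeats a query.

A *transcript* $\tau$ is a finite run of this algorithm that has rational replies and ends with an output $U(\tau)$. There are countably many transcripts. Say that $\tau$ *fits* $z$ if every reply has error strictly below the requested tolerance for the problem $z$. The set $O_\tau$ of points that $\tau$ fits is open.

Let $K_\tau$ be the set of $z$ such that $U(\tau')\ge F(z)$ for every proper extension $\tau'$ of $\tau$ that fits $z$. Its complement is the union of the open sets $O_{\tau'}\cap\{F>U(\tau')\}$, so $K_\tau$ is closed.

The sets $K_\tau\cap O_\tau$ cover $\mathcal C\times\mathbb R^n$. Indeed, suppose that $z$ lies in none of them. Every transcript fitting $z$ then has a proper fitting extension whose output is below $F(z)$. Repeating this produces a run, consistent with some oracle for $z$, with infinitely many outputs below $F(z)$. This contradicts (b).

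Next let $z\in K_\tau\cap O_\tau$ and $\epsilon>0$. Continue $\tau$ with rational replies that fit $z$. By (b), we reach a proper extension $\tau'$ with $U(\tau')<F(z)+\epsilon$. The set $O_{\tau'}$ is a neighborhood of $z$, and
$$F(z')\le U(\tau')<F(z)+\epsilon\qquad\text{for all }z'\in K_\tau\cap O_{\tau'}.$$
Hence the restriction of $F$ to $K_\tau\cap O_\tau$ is upper semicontinuous, and therefore continuous.

In a metric space, $K_\tau\cap O_\tau$ is a countable union of closed sets. Thus $\mathcal C$ is piecewise stable. ∎

**Remark 2.** Necessity also applies to every deterministic exact method whose $t$-th iterate depends continuously on the problem. To reproduce that iterate within $1/t$ from inexact replies, increase $\nu$ until the $t$-th iterates of all problems in $\mathcal B_\nu$ are within $1/t$ of each other. This covers, for example, projected gradient and projection-based splitting schemes with prescribed parameters.

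## V. Examples

Unless stated otherwise, the inexact model is used.

***Case A: Error bounds.*** Let $\varphi$ be continuous and nondecreasing with $\varphi(0)=0$. Consider the systems that satisfy
$$D(S,x)\le R\,\varphi(r(x)),\qquad x\in Q,\tag{8}$$
for some unknown $R$. This bound is preserved when free variables are added, and it gives $\omega\le C\varphi$ for a problem-dependent constant $C$. By Lemma 5, any fixed schedule with $\varphi(2^{-\nu_k})\le2^{-k}$ works. The class is therefore piecewise stable.

If $\varphi(\delta)=\delta^\gamma$, then $\alpha_i(t)=1/(t+1)$ satisfies (4) for every $\gamma>0$. By Lemma 3, this one step-size gives convergence for all semialgebraic systems, with no Slater condition.

***Case B: Classes without a common error bound.*** The function $D$ is continuous on each of the following classes, so (a)–(d) hold for both.

1. *The sets $X_i$ are strictly convex and $g_i\equiv-1$.* Let $S_k\to S$. It suffices to show that every $x\in X_0(S)$ is a limit of points of $X_0(S_k)$. If $X_0(S)$ is a singleton, this follows from compactness. Otherwise, strict convexity makes $x$ a limit of points interior to all the $X_i$. Each such point is feasible for $S_k$ when $k$ is large.

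2. *The feasible set has a prescribed mean width.* If $S_k\to S$, every Hausdorff cluster point of $X_0(S_k)$ is a convex subset of $X_0(S)$ with the same mean width. It therefore equals $X_0(S)$.

In the second class, one number describing the feasible set replaces all regularity assumptions.

To see that (8) can fail for any given $\varphi$, let $q$ be the inverse of $\delta\mapsto\sqrt{\varphi(\delta)+\delta}$. Define $h$ by $h(0)=h'(0)=0$ and $h''(s)=q(|s|)$. The two strictly convex sets
$$\{(s,z):s^2+z^2\le1,\ \pm z\ge h(s)\}$$
meet only at the origin, which has mean width zero. At $(s,0)$ with small $s>0$, we have $D=s$ and $\varphi(r)\le\varphi(q(s))\le s^2$. No constant $R$ satisfies (8).

***Case C: Smoothness as the only qualification.***

**Corollary 1.** The class of systems with $X_i=Q$ and $g_i\in C^M$ admits a convergent algorithm if and only if $\sum_kM_k/M_{k+1}=\infty$.

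Thus real-analytic inequalities need no qualification. Inequalities of any Gevrey order greater than one do need one, as do $C^\infty$ inequalities.

*Proof.* If the sum diverges, Lemma 3(b),(c) gives each system a Hölder error bound, and Case A applies.

If the sum converges, translate the function in Lemma 3(a) so that its support starts at $0$, and integrate it twice. This gives a convex $\Theta\in C^M$ that vanishes on $(-\infty,0]$ and is positive elsewhere. For $\sigma\in\{0,1\}^{\mathbb N}$, let $S_\sigma$ have $X_i=Q$ and all $g_i$ equal to
$$g_\sigma(x)=\sum_{k\ge1}\sigma_k2^{-k}\,\Theta(-2^{-k}-x^1).\tag{9}$$
Then $g_\sigma\in C^M$, and $S_\sigma$ depends continuously on $\sigma$. Its feasible set is $\{x\in Q:x^1\ge a(\sigma)\}$, where
$$a(\sigma)=\sup\big(\{-1\}\cup\{-2^{-k}:\sigma_k=1\}\big).$$
For $p=(-1,0,\dots,0)$ we have $D(S_\sigma,p)=1+a(\sigma)$.

If these systems formed a piecewise stable class, Baire's theorem would make $a$ continuous on a nonempty open subset of $\{0,1\}^{\mathbb N}$. Such a subset contains a sequence with finitely many ones, at which $a<0$. That sequence is a limit of sequences with infinitely many ones, at which $a=0$. This contradiction and Theorem 2 complete the proof. ∎

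***Case D: Compactness alone.*** Let $n,N\ge2$, and use (9) with $\Theta(s)=s^+$. Take $g_i\equiv-1$ and
$$X_1=\{x\in Q:x^2\ge g_\sigma(x)\},\qquad X_i=\{x\in Q:x^2\le0\}\quad(i\ge2).$$
These systems depend continuously on $\sigma$, and the distance from $p$ to the feasible set is again $1+a(\sigma)$. The class is therefore not piecewise stable. Its local sets are compact and its inequalities hold strictly everywhere. Hence the error bound used in [4] cannot simply be omitted, whichever algorithm is chosen.

**Remark 3.** The class $\{S_\sigma\}$ of Case C shows that three features of the theorems are needed.

1. *The probability $1/2$ is sharp.* The sequences with finitely many ones give a countable class, and the remaining systems share one feasible set. Both subclasses are piecewise stable, so choosing between their algorithms by a coin toss succeeds with probability at least $1/2$. It also follows that there is no largest piecewise stable class.

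2. *The two models differ.* Each $S_\sigma$ has a feasible set with nonempty interior, and exact replies recognize feasible points. The least value of $f$ at the feasible points among the first $\nu$ rational points then satisfies (b). So piecewise stability is not necessary for discontinuous exact methods.

3. *Necessity requires a free variable.* If $n=1$ and $m=0$, every class has a convergent algorithm. Compute points $y(\nu)$ converging to a minimizer $y$ of $f$ on $Q$, and apply Lemma 4 to the objective $(x-y(\nu))^2$. The points $\hat x(\nu)$ converge to $P_{X_0}(y)$, which is optimal in one dimension.

## VI. Conclusion

With inexact data, a class of local convex constraints admits a convergent algorithm exactly when the distance to its feasible sets is piecewise continuous. In both the exact and the inexact model, convergent iterates, eventually valid upper bounds on the optimal value, and convergence rates for the objective values are attainable on the same classes. Centralization and randomization with success probability above $1/2$ add no further classes to those solved by push-pull over time-varying unbalanced topologies. It remains open to find efficient schedules for classes without a common error bound, and to give a geometric criterion for discontinuous exact methods.

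## Appendix

**Proof of Lemma 4.** Let $\phi$ be convex on $\mathbb R^n$, and let $K$ be its largest value at the vertices of $2Q$. Then $2\phi(0)-K\le\phi\le K$ on $2Q$, so $\phi$ is $2(K-\phi(0))$-Lipschitz on $Q$. Finitely many queries thus give Lipschitz bounds for $f$ and $r$.

Querying a sufficiently fine grid yields finitely-valued functions $\hat f,\hat r$ within $\delta$ of $f,r$ on $Q$. Let $\hat x$ minimize $\hat f$ over $\{x\in Q:\hat r(x)\le2\delta\}$, and put $L=\hat f(\hat x)-\delta$. This set contains $\{x\in Q:r(x)\le\delta\}$, which gives the first inequality. The other two are immediate. Finally,
$$f^*\ge L\ge f(\hat x)-2\delta\ge f^*-\omega(3\delta)-2\delta,$$
so $L(\nu)\to f^*$. ∎

**Proof of Lemma 5.** Let $\|\cdot\|_1$ and $\|\cdot\|_2$ denote norms of scalar sequences over $0\le t\le T$. Constants $C$ are independent of $t$ and $T$. For a nonnegative sequence $a$, put
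$$(\Lambda a)(t)=\lambda^t+\sum_{s<t}\lambda^{t-1-s}a(s).$$
Young's inequality gives $\|\Lambda a\|_p\le C(1+\|a\|_p)$ for $p=1,2$. Omitting the argument $t$, define
$$z_i=\sum_jA_{ij}x_j,\qquad p_i=P_{X_i}(v_i-\beta k_i),\qquad w_i=\|k_i\|+\|p_i-v_i+\beta k_i\|,$$
$$w=\sum_iw_i,\qquad e=\max_{i,j}\|x_i-x_j\|,\qquad Y=\eta+\max_i\|y_i\|,\qquad\hat\alpha=\max_i\alpha_i,$$
$$\Delta=\sum_i\|\alpha_i(t+1)h_i(t+1)-\alpha_i(t)h_i(t)\|,\qquad\Gamma=1+\|w\|_2.$$
The sequence $\hat\alpha$ is square summable. The $h_i$ are bounded because $x_i\in Q$.

*Auxiliary variables.* Column stochasticity gives $\sum_jy_j=\sum_j\alpha_jh_j$. Unrolling the last line of (2) and using Lemma 1,
$$\Big\|y_i-\mu^i\sum_j\alpha_jh_j\Big\|\le C\,\Lambda\Delta.\tag{10}$$
Since $\Delta\le C\hat\alpha$, the sequence $Y$ is square summable. In particular, $v_i$ and $d_i$ are bounded.

*Disagreement and violation.* We have $\|p_i-v_i\|\le2w_i$, and hence $\|x_i(t+1)-z_i\|\le Y+2w$. Unrolling the state recursion and using Lemma 1 gives $e\le C\Lambda(Y+w)$. Also,
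$$\|x_1-v_i\|\le e+Y,\qquad g_i^+(v_i)\le\|k_i\|\,\|d_i\|+C\eta.$$
Since $g_i$ is Lipschitz on bounded sets, $r(x_1)\le C(e+Y+w)$. Therefore
$$\|e\|_2+\|r(x_1)\|_2\le C\Gamma.\tag{11}$$

*Tracking error.* The gradients $\nabla f_i$ are Lipschitz on $Q$, and $\|x_i(t+1)-x_i(t)\|\le e+Y+2w$. Thus
$$\Delta\le C\sum_i\big(\alpha_i(t)-\alpha_i(t+1)\big)+C\hat\alpha\,(e+Y+w).$$
Telescoping and the Cauchy–Schwarz inequality give $\|\Delta\|_1\le C\Gamma$. For $\xi=\max_i\|y_i-\mu^i\alpha\nabla f(x_1)\|$, inequality (10) then yields
$$\xi\le C\Big(\Lambda\Delta+\sum_j|\alpha_j-\alpha|+\alpha e+\eta\Big),\qquad\|\xi\|_1\le C\Gamma.\tag{12}$$

*Values below the optimum.* Concavity and monotonicity give $\omega(\delta)\le(1+\delta/\sqrt\alpha)\,\omega(\sqrt\alpha)$. Hence
$$\alpha\,(f^*-f(x_1))^+\le\alpha\,\omega(\sqrt\alpha)+\sqrt\alpha\,\omega(\sqrt\alpha)\,r(x_1).$$
Since $\omega$ is bounded, (4) makes $\sqrt\alpha\,\omega(\sqrt\alpha)$ square summable. With (11),
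$$\|\alpha\,(f^*-f(x_1))^+\|_1\le C\Gamma.\tag{13}$$

*Descent.* Let $x^*$ be any optimal solution. By (3), $k_i^T(v_i-x^*)\ge\|k_i\|^2$. Together with the projection inequality and $\beta(2-\beta)\le1$, this gives
$$\|x_i(t+1)-x^*\|^2\le\|v_i-x^*\|^2-\tfrac12\beta(2-\beta)w_i^2+C\eta.$$
Expanding $v_i=z_i-y_i$ and using convexity,
$$\|v_i-x^*\|^2\le\sum_jA_{ij}\|x_j-x^*\|^2-2\mu^i\alpha\,(f(x_1)-f^*)+C(\xi+\alpha e+Y^2).$$
Put $V(t)=\sum_i\pi^i(t)\|x_i(t)-x^*\|^2$. Multiply the last two inequalities by $\pi^i(t+1)$ and sum over $i$. Since $\theta\le\sum_i\pi^i(t+1)\mu^i(t)\le1$, we obtain
$$V(t+1)\le V(t)-2\theta\alpha\,(f(x_1)-f^*)^+-c_1w^2+\zeta,\tag{14}$$
where $c_1=\theta\beta(2-\beta)/(2N)$ and
$$\zeta=C(\xi+\alpha e+Y^2+\eta)+2\alpha\,(f^*-f(x_1))^+.$$

By (11)–(13), $\|\zeta\|_1\le C\Gamma$. Summing (14) gives $c_1\|w\|_2^2\le C(1+\|w\|_2)$, so $\Gamma$ is bounded in $T$. Consequently $\zeta$ is summable, $e\to0$, and $r(x_1)\to0$. By (14), $V(t)$ converges for every optimal $x^*$, and $\sum_t\alpha\,(f(x_1)-f^*)^+<\infty$.

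Since $\sum_t\alpha=\infty$, a subsequence of $x_1(t)$ converges to a feasible point of value at most $f^*$. Take this point as $x^*$. Then $V\to0$ along the subsequence, and therefore along the whole sequence. As $\pi^i\ge\theta$, all states converge to $x^*$.

*Step-sizes from a schedule.* Outside the holding periods, the values of $\alpha$ are distinct powers of $1/2$, and their sum is at most $2$. The $k$-th holding period contributes exactly $1$ to $\sum\alpha$, at most $4^{-\nu_k}$ to $\sum\alpha^2$, and at most $\omega(2^{-\nu_k})$ to $\sum\alpha\,\omega(\sqrt\alpha)$. This proves (4).

A value held by agent 1 reaches every agent within $NH$ rounds. Thus $\alpha(t)\le\alpha_i(t)\le\alpha(t-NH)$ for $t\ge NH$, and $\sum_t|\alpha_i-\alpha|$ is finite by telescoping. ∎

**Proof of Lemma 6.** Write $\psi=\psi_{a,b}$. On $[a,b]$ we have $\psi=\rho^3$, where $\rho=(s-a)(b-s)$ satisfies $0\le\rho\le(b-a)^2/4$, $|\rho'|\le b-a$, and $\rho''=-2$. Hence $\psi$ is $C^2$ and
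$$\max\{\psi,|\psi'|,|\psi''|\}\le2(b-a),\qquad(\psi')^2\le3\psi.$$
The summands in (5) have disjoint supports, and in an infinite pattern the interval lengths tend to zero. The series therefore converges uniformly together with its first two derivatives, with bounds independent of $W$.

If $s$ lies in no interval of $W$, then $\partial_s\Phi_W=e^s$ and the Hessian is that of the first two terms of (5), which is positive semidefinite.

Otherwise let $s\in[a,b]$, and put $E=e^{-|a|}\le\min\{1,e^s\}$. For an absolute constant $K$,
$$\partial_s\Phi_W\ge E(1-Kc_0),\qquad\partial_{ss}\Phi_W\ge E(1-Kc_0).$$
For $|u|\le2$,
$$\partial_{uu}\Phi_W\ge2c_0E\psi,\qquad(\partial_{su}\Phi_W)^2\le Kc_0^2E^2\psi.$$
For $|u|\ge2$,
$$\partial_{uu}\Phi_W\ge6-Kc_0,\qquad(\partial_{su}\Phi_W)^2\le Kc_0^2E^2.$$
For small $c_0$, it follows that $\partial_s\Phi_W>0$ and that the Hessian is positive semidefinite in both ranges. This proves (a).

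By strict monotonicity in $s$, every minimizer in (b) has $f(x)=f^*$. For $|u|\le1$,
$$\Phi_W(f^*,u)=e^{f^*}+c_0e^{-|a|}\psi_{a,b}(f^*)\,(u-2^{-l})^2,$$
and $\psi_{a,b}(f^*)>0$. This proves (b). ∎

**Proof of Lemma 7.** Since
$$D(S^{[m]},(p,u))^2=D(S,p)^2+\operatorname{dist}(u,[-1,1]^m)^2,$$
adding free variables preserves piecewise stability. We may therefore take $m=0$. Let $Z_1,Z_2,\dots$ be the closed sets of Definition 2.

A feasible point $x$ is optimal if and only if it is the projection of $x-\nabla f(x)$ onto $X_0$, that is,
$$D(S,x-\nabla f(x))=\|\nabla f(x)\|.\tag{15}$$
Let $\mathcal P_l$ consist of the problems that have an optimal solution $x$ with $(S,x-\nabla f(x))\in Z_l$. These sets cover all problems under consideration.

Let $\Pi_k\in\mathcal P_l$ converge to $\Pi\in\mathcal P(\mathcal C)$, and let $x_k$ be corresponding optimal solutions. Every subsequence has a further subsequence along which $x_k\to x$, and $x$ is feasible for $\Pi$. By Lemma 2, the objective values and gradients of $\Pi_k$ at $x_k$ tend to $f(x)$ and $\nabla f(x)$.

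Since $Z_l$ is closed, $(S,x-\nabla f(x))\in Z_l$. Since $D$ is continuous on $Z_l$, equation (15) passes to the limit. Thus $x$ is optimal for $\Pi$. It follows that $\Pi\in\mathcal P_l$ and $f^*(\Pi_k)\to f^*(\Pi)$. ∎
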